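# SAM with Arbitrary Norms: A Short Convergence Proof via Completing the Square

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware minimization (SAM) can draw its perturbation from the ball of any norm. Pethick et al. (2025) proved that every such variant, including their νSAM, converges at the rate $\widetilde{\mathcal O}(1/K^2)$ with a fixed perturbation radius, provided the smoothness and strong convexity constants coincide. We give a simpler proof, which expands two squares and completes a third. It needs no descent lemma, no Polyak–Łojasiewicz inequality and no case distinction, and it bounds the *last* iterate instead of the best one. The same computation gives a logarithm-free rate for decreasing stepsizes and extends to all strongly convex quadratics.

## 1 Introduction

Sharpness-aware minimization (Foret et al., 2020) is a widely used way to train neural networks that generalize well. It moves the weights $x$ along a gradient taken at a nearby point,

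$$x\leftarrow x-\gamma\nabla f(x+\rho\varepsilon),\tag{1}$$

where $\varepsilon$ is the element of a unit ball that is best aligned with $\nabla f(x)$. The Euclidean ball gives the original method. The nuclear norm ball gives the memory-efficient νSAM of Pethick et al. (2025).

The main theorem of that paper (Thm. 4.3) covers all norms at once and does not require $\rho$ to decrease. Its proof starts from the descent lemma and controls a cross term through a seven-step chain with an auxiliary parameter. It then applies the Polyak–Łojasiewicz (PL) inequality twice and splits into cases twice, first on the trajectory and then on the stepsize. This leads to the question:

*How much of this machinery does the theorem need?*

We show that all of it can be dropped. Our contributions are as follows:

- We prove both parts of the theorem, the descent inequality and the rate, by one short computation (Theorem 4.3). We keep the original stepsize and constant $C$, and obtain the rate for the last iterate.
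- We correct the range of the descent inequality. It was stated for all $\gamma_k>0$, but is valid exactly for $\gamma_k\le 1/L$. Our version holds for all $\gamma_k>0$ and implies the original throughout its valid range (Remark 4.4).
- As by-products, we remove the logarithm by using decreasing stepsizes (Corollary 4.6), and we remove the condition $L=\mu$ for quadratics (Proposition 4.7). The main proof uses neither result.

**Limitations** Like the original theorem, our results assume exact gradients and an exact perturbation. We make no claim about non-quadratic objectives with $L>\mu$.

## 2 Related work

**Convergence with a fixed radius** For the Euclidean norm, Si & Yun (2023, Thm. 3.1) proved a $\widetilde{\mathcal O}(1/K^2)$ best-iterate rate on all smooth strongly convex functions. The logarithmic stepsize rule appears there. Dai et al. (2023, Thm. 1) bound the last iterate, with a residual term that is linear in the stepsize. For arbitrary norms, the only earlier proof of the $\widetilde{\mathcal O}(1/K^2)$ rate that we know of is that of Pethick et al. (2025, App. B).

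**SAM on quadratics** Pethick et al. point out that their theorem covers isotropic quadratics, but their proof does not use this form. The converse, that $L=\mu$ admits no other function, is a standard fact and is our first step. The closest analysis to ours is by Bartlett et al. (2023, Secs. 4.1–4.2). They show that Euclidean SAM on a quadratic contracts geometrically into an absorbing set. They argue coordinatewise in an eigenbasis, using the explicit formula for the Euclidean perturbation. We recover the same picture for any norm.

**Subgradient methods** Expanding the squared distance to the minimizer is the classical way to analyze subgradient methods (see e.g. Goffin, 1977). On sharp functions, a constant stepsize is known to bring the iterates to a neighborhood of the solution and keep them there (Davis et al., 2018, Sec. 4; Dwork et al., 2026, Thm. 11). We borrow this viewpoint, which applies because the perturbation is a subgradient of a norm. No result from these works is used in our proofs.

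## 3 Algorithmic derivation

Let $\mathcal X\neq\{0\}$ be a finite-dimensional real inner product space with Euclidean norm $\|\cdot\|_2$. For matrices this is the Frobenius norm. Let $\|\cdot\|$ be any norm on $\mathcal X$ and let $\|\cdot\|_*$ be its dual. Maximizing the linearization of $f$ over the dual unit ball and inserting the result in (1) gives

$$\boxed{\begin{aligned}\varepsilon^k&\in\operatorname*{Arg\,max}_{\|\varepsilon\|_*\le1}\langle\nabla f(x^k),\varepsilon\rangle,\\ x^{k+1}&=x^k-\gamma_k\nabla f(x^k+\rho\varepsilon^k).\end{aligned}}\tag{2}$$

Ties may be broken arbitrarily. The scheme is SAM when $\|\cdot\|_*$ is Euclidean. It is νSAM when $\|\cdot\|_*$ is the maximum of the layerwise nuclear norms.

The norm enters the rate through the constants

$$\xi=\max_{x\ne0}\frac{\|x\|_2}{\|x\|},\qquad \xi_*=\max_{x\ne0}\frac{\|x\|_2}{\|x\|_*}.$$

We record three immediate consequences of these definitions.

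**Lemma 3.1.** *If $\varepsilon$ maximizes $\langle g,\cdot\rangle$ over the unit ball of $\|\cdot\|_*$, then $\langle g,\varepsilon\rangle=\|g\|$ and $\|\varepsilon\|_2\le\xi_*$. Moreover, $\xi\xi_*\ge1$.*

## 4 Convergence analysis

Let $f:\mathcal X\to\mathbb R$ be differentiable, and write

$$f^\star=\inf f,\qquad \Delta_k=f(x^k)-f^\star,\qquad C=L\xi_*^4\xi^2.$$

The assumptions are those of Pethick et al. (2025).

**Assumption 4.1.** *For some $\mu>0$ and all $x,x'\in\mathcal X$,*
$$\langle\nabla f(x)-\nabla f(x'),x-x'\rangle\ge\mu\|x-x'\|_2^2.$$

**Assumption 4.2.** *For some $L>0$ and all $x,x'\in\mathcal X$,*
$$\|\nabla f(x)-\nabla f(x')\|_2\le L\|x-x'\|_2.$$

**Theorem 4.3** (cf. Pethick et al., 2025, Thm. 4.3). *Let Assumptions 4.1 and 4.2 hold with $L=\mu$, and let $\rho\ge0$. For every $\gamma_k>0$, the iterates of (2) satisfy*

$$\Delta_{k+1}\le(1-\mu\gamma_k)^2\Delta_k-\gamma_k(1-\gamma_kL)L\rho\|\nabla f(x^k)\|+\tfrac12\gamma_k^2L^3\rho^2\xi_*^2.\tag{3}$$

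*If $\gamma_k\le1/L$, the factor $(1-\mu\gamma_k)^2$ may be replaced by $1-\mu\gamma_k$.*

*Moreover, let $K\ge1$ and $\gamma_k=\gamma=\min\{\frac{\log\alpha}{\mu K},\frac1{2L}\}>0$, where $\alpha=\frac{2\Delta_0\mu^3K^2}{L^4\rho^2\xi_*^4\xi^2}$. Then*

$$\min_{k\in[K]}\Delta_k\le\Delta_K\le\max\Big\{e^{-K/2}\Delta_0,\ \frac{C\rho^2}{2K^2},\ \frac{C\rho^2\log^2\alpha}{2K^2}\Big\}=\widetilde{\mathcal O}\Big(e^{-K/2}\Delta_0+\frac{C\rho^2}{K^2}\Big).\tag{4}$$

**Remark 4.4.** The original statement has the factor $1-\mu\gamma_k$ for all $\gamma_k>0$. That version is false for every $\gamma_k>1/L$, whatever the norm and the radius. Indeed, $\Delta_k$ grows quadratically in $x^k$ and $\|\nabla f(x^k)\|$ only linearly. The right-hand side is therefore negative far from the minimizer, while $\Delta_{k+1}\ge0$. The original proof tacitly uses $\gamma_k\le1/L$ when it inserts its (16) into its (15). The rate is unaffected, since there $\gamma\le1/(2L)$.

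**Remark 4.5.** Positivity of the prescribed stepsize means $\alpha>1$. If $\alpha\le1$, then $\Delta_0\le C\rho^2/(2K^2)$, so $x^0$ already meets the bound. For $\rho=0$ we read $\alpha=\infty$ and $\gamma=1/(2L)$, and the terms of (4) containing $\rho$ are zero.

The idea of the proof is as follows. When $L=\mu$ the gradient is affine, and (3) is just the square of the update. Completing the square on its right-hand side gives

$$\boxed{\Delta_{k+1}\le\max\big\{(1-\gamma_kL)^2\Delta_k,\ \tfrac12C\rho^2(\gamma_kL)^2\big\}\qquad\text{for }0<\gamma_k\le1/L.}\tag{5}$$

The error enters through a maximum, so it does not accumulate over the iterations, and (4) follows by substituting the stepsize.

The recursion (5) also handles stepsizes of order $1/k$, for which Pethick et al. (2025, Fig. 1) observed a $1/k^2$ rate numerically.

**Corollary 4.6.** *Let Assumptions 4.1 and 4.2 hold with $L=\mu$. Take $\rho\ge0$, $m\ge0$ and $\gamma_k=\frac1{L(k+1+m)}$. Then, for all $K\ge1$,*

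$$\Delta_K\le\frac{\max\{m^2\Delta_0,\ C\rho^2/2\}}{(K+m)^2}.$$

Finally, the argument does not depend on isotropy. After a change of inner product, it applies to every strongly convex quadratic.

**Proposition 4.7.** *Let $f(x)=f^\star+\frac12\langle x-b,A(x-b)\rangle$, where $A$ is self-adjoint and $0\prec\mu I\preceq A\preceq LI$. Put $\kappa=L/\mu$. For $\rho\ge0$ and $\gamma_k=\gamma\in(0,\frac1{2L}]$, the iterates of (2) satisfy*

$$\Delta_K\le\max\big\{2\kappa(1-\mu\gamma)^{2K}\Delta_0,\ 2\kappa^2C\rho^2(\gamma L)^2\big\}.$$

With the stepsize of Theorem 4.3, this bound is $\widetilde{\mathcal O}(\kappa e^{-K/(2\kappa)}\Delta_0+\kappa^4C\rho^2/K^2)$.

## 5 Conclusion

The convergence theorem for SAM with an arbitrary norm follows from squaring the update and completing the square. The resulting recursion also controls the last iterate and decreasing stepsizes, and it carries over to general strongly convex quadratics. We leave open which norms allow convergence with a fixed radius on non-quadratic strongly convex objectives.

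# Appendix

## A Proofs for Section 3 (Algorithmic derivation)

*Proof of Lemma 3.1.* The identity $\langle g,\varepsilon\rangle=\|g\|$ says that the dual of $\|\cdot\|_*$ is $\|\cdot\|$. By definition, $\|\varepsilon\|_2\le\xi_*\|\varepsilon\|_*\le\xi_*$. For any $g\ne0$, Cauchy–Schwarz then gives $\|g\|\le\|g\|_2\|\varepsilon\|_2\le\xi\xi_*\|g\|$. □

## B Proofs for Section 4 (Convergence analysis)

*Proof of Theorem 4.3.* Expanding the square and using both assumptions gives

$$\|\nabla f(x)-\nabla f(0)-Lx\|_2^2\le(L^2-2L\mu+L^2)\|x\|_2^2=0.$$

After translating the origin, we thus have $\nabla f(x)=Lx$ and $\Delta_k=\frac L2\|x^k\|_2^2$.

**Descent inequality.** With $t=\gamma_kL$, the update reads $x^{k+1}=(1-t)x^k-t\rho\varepsilon^k$. By Lemma 3.1, $\langle x^k,\varepsilon^k\rangle=\|x^k\|$ and $\|\varepsilon^k\|_2\le\xi_*$, so

$$\|x^{k+1}\|_2^2\le(1-t)^2\|x^k\|_2^2-2t(1-t)\rho\|x^k\|+t^2\rho^2\xi_*^2.\tag{6}$$

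Multiplying by $L/2$ gives (3). From now on let $t\le1$, so that $(1-t)^2\le1-t$, which justifies the replacement of the factor.

**Rate.** Put

$$a=(1-t)\|x^k\|_2\ge0,\qquad r=t\rho\xi\xi_*^2\ge0,\qquad\theta=(\xi\xi_*)^{-2}\in(0,1].$$

Since $\|x^k\|\ge\|x^k\|_2/\xi$, the right-hand side of (6) is at most

$$a^2-2\theta ar+\theta r^2=(1-\theta)a^2+\theta(a-r)^2\le\max\{a^2,r^2\}.\tag{7}$$

Multiplying by $L/2$ gives (5). For constant $t$, induction yields

$$\Delta_K\le\max\big\{(1-t)^{2K}\Delta_0,\ \tfrac12C\rho^2t^2\big\}.$$

The prescribed stepsize has $t=\min\{\frac{\log\alpha}K,\frac12\}$. Hence $t\le\frac{\log\alpha}K$ and $(1-t)^{2K}\le e^{-tK}=\max\{1/\alpha,\,e^{-K/2}\}$. Since $\Delta_0/\alpha=C\rho^2/(2K^2)$, this proves (4). □

*Proof of Corollary 4.6.* Multiplying (5) by $(k+1+m)^2$ gives

$$(k+1+m)^2\Delta_{k+1}\le\max\{(k+m)^2\Delta_k,\ C\rho^2/2\}.$$

The claim follows by induction. □

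*Proof of Proposition 4.7.* Translate so that $b=0$, and let $B=I-\gamma A$. Then $\frac12I\preceq B\preceq(1-\mu\gamma)I$. Define $|x|^2=\langle x,B^{-1}x\rangle$, so that $\|x\|_2^2\le|x|^2\le2\|x\|_2^2$.

The update is $x^{k+1}=Bx^k-\gamma\rho A\varepsilon^k$. In the new inner product, the cross term is $\langle Bx^k,B^{-1}A\varepsilon^k\rangle=\langle Ax^k,\varepsilon^k\rangle=\|Ax^k\|$. With $a=|Bx^k|$, this gives

$$|x^{k+1}|^2=a^2-2\gamma\rho\|Ax^k\|+\gamma^2\rho^2|A\varepsilon^k|^2.$$

Since $a^2=\langle x^k,Bx^k\rangle\le\|x^k\|_2^2$, we have $\|Ax^k\|\ge\mu a/\xi$. Also $|A\varepsilon^k|^2\le2L^2\xi_*^2$. Therefore $|x^{k+1}|^2\le a^2-2\theta ar+\theta r^2$, where now

$$r=2\kappa\gamma L\rho\xi\xi_*^2,\qquad\theta=\frac1{2\kappa^2\xi^2\xi_*^2}\in(0,1].$$

By (7), $|x^{k+1}|\le\max\{a,r\}$. From $B\preceq(1-\mu\gamma)^2B^{-1}$ we get $a\le(1-\mu\gamma)|x^k|$, so induction gives

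$$|x^K|^2\le\max\{(1-\mu\gamma)^{2K}|x^0|^2,\ r^2\}.$$

The claim follows from $\Delta_K\le\frac L2|x^K|^2$ and $|x^0|^2\le2\|x^0\|_2^2\le4\Delta_0/\mu$. □
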